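# A Short Convergence Proof for the Conjugate Residual Method in Linesearch and Trust-Region Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dahito and Orban [*SIAM J. Optim.*, 29 (2019), pp. 1988–2025] adapted the conjugate residual method (CR) to nonconvex optimization and established convergence of the resulting linesearch and trust-region methods. Their analysis imports positivity and monotonicity theorems for CR. We replace those theorems with an identity that passes from one iteration to the next: the slope and curvature of the model along the search direction are a common multiple of those along the residual. Together with the classical conjugacy of the residuals, it yields every estimate needed, for any symmetric model Hessian, in exact arithmetic. The linesearch estimates require a relative residual tolerance below one, and their constants do not depend on the dimension. The trust-region estimate requires exact curvature tests and, for indefinite models, a relative tolerance bounded away from one. An example shows that neither requirement can be dropped.

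**Key words.** conjugate residual method, inexact Newton method, trust-region method, global convergence

**AMS subject classifications.** 49M15, 65F10, 65K05, 90C30

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be twice continuously differentiable. Newton-type methods for minimizing $f$ obtain a step at $x$ from the model

$$m(s):=g^Ts+\tfrac12 s^THs,\qquad g=\nabla f(x),\quad H=H^T\approx\nabla^2f(x),$$

where $H$ may be indefinite. Global convergence of a linesearch method rests on the bounds

$$g^Ts\le-\gamma_0\|g\|^2,\qquad \|s\|\le\gamma_1\|g\|, \tag{1}$$

and that of a trust-region method with radius $\Delta$ rests on

$$m(s)\le-\kappa\|g\|\min\left(\frac{\|g\|}{1+\|H\|},\,\Delta\right). \tag{2}$$

The positive constants $\gamma_0$, $\gamma_1$, and $\kappa$ must not depend on the outer iteration. Dembo and Steihaug (1983) and Steihaug (1983) showed how to meet these conditions with the conjugate gradient method (CG). The main result of Dahito and Orban (2019) is that truncated versions of the conjugate residual method (CR) of Hestenes and Stiefel (1952) and Stiefel (1955) also meet them, and therefore have the same convergence guarantees.

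The difficulty is that CR minimizes the residual norm and not $m$. Dahito and Orban rely on three results of Fong (2011) and Fong and Saunders (2012): all inner products between search directions and residuals are positive, the iterates grow in norm, and $m$ decreases. Those results were proved for positive definite $H$. Liu and Roosta (2022) obtained descent and monotonicity for indefinite $H$ by analyzing the Lanczos tridiagonal matrix and its QR factorization in MINRES. The recent analyses of Zeng et al. (2026) and Rahbarnia, Monnet, and Orban (2026) quote these monotonicity theorems. Closest to our approach is that of Lim and Roosta (2025), who work directly with the CR recurrences for positive definite $H$ and expand each search direction in the earlier residuals.

We show that much less is needed. An induction involving only two consecutive iterations gives both the decrease of $m$ and a telescoping bound on the step. Conjugacy enters only to show that CR terminates and that its directions point downhill from the origin.

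We thereby prove the linesearch convergence results of Dahito and Orban (2019, Lemma 1 and Theorems 6–9) and their trust-region estimate (subsection 4.4). We make explicit the hypotheses that those results need. They are the usual conditions on $f$ and on the model Hessians, an inner tolerance smaller than $\|g\|$, and, for (2), exact curvature tests. When $H$ is indefinite, (2) also needs a tolerance of at most a fixed fraction of $\|g\|$.

Section 2 derives the properties of CR that we use. Sections 3 and 4 apply them to linesearch and trust-region methods, and section 5 compares the argument with the original one.

**Notation.** Norms are Euclidean and arithmetic is exact. The index $k$ counts CR iterations and $j$ counts outer iterations.

## 2. Properties of CR

Let $H$ be symmetric and $g\ne0$. Starting from $s_0=0$ and $r_0=p_0=-g$, CR sets

$$
\begin{aligned}
\alpha_{k+1}&=\zeta_k/\|Hp_k\|^2, & s_{k+1}&=s_k+\alpha_{k+1}p_k, & r_{k+1}&=r_k-\alpha_{k+1}Hp_k,\\
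\beta_{k+1}&=\zeta_{k+1}/\zeta_k, & p_{k+1}&=r_{k+1}+\beta_{k+1}p_k,
\end{aligned}\tag{3}
$$

where $\zeta_k:=r_k^THr_k$. Thus $r_k=-g-Hs_k=-\nabla m(s_k)$. We write $\rho_k:=\|r_k\|^2$ and define

$$\omega_0:=1,\qquad \omega_{k+1}:=1+\beta_{k+1}\omega_k.$$

The algorithms below perform (3) only when $\zeta_k>0$, so we study that situation.

**Lemma 1.** *If $\zeta_0,\dots,\zeta_k>0$, then $\omega_k\ge1$ and*

$$r_k^THp_k=\zeta_k,\qquad p_k^Tr_k=\omega_k\rho_k,\qquad p_k^THp_k=\omega_k\zeta_k. \tag{4}$$

*Moreover, $\alpha_{k+1}$ is well defined and positive, and*

$$r_{k+1}^THp_k=0,\qquad \rho_{k+1}=\rho_k-\alpha_{k+1}\zeta_k. \tag{5}$$

*Proof.* We have $\omega_k\ge1$ because $\beta_1,\dots,\beta_k>0$. The identities (4) hold at $k=0$. Assume that they hold at $k$, and abbreviate $\alpha=\alpha_{k+1}$ and $\beta=\beta_{k+1}$.

The first identity shows that $Hp_k\neq0$ and that $r_{k+1}^THp_k=\zeta_k-\alpha\|Hp_k\|^2=0$. Hence $\rho_{k+1}=r_{k+1}^Tr_k=\rho_k-\alpha\zeta_k$, which gives (5). The other two identities yield

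$$p_k^Tr_{k+1}=\omega_k(\rho_k-\alpha\zeta_k)=\omega_k\rho_{k+1}.$$

We now substitute $p_{k+1}=r_{k+1}+\beta p_k$ and use $\beta\zeta_k=\zeta_{k+1}$:

$$
\begin{aligned}
r_{k+1}^THp_{k+1}&=\zeta_{k+1},\\
p_{k+1}^Tr_{k+1}&=(1+\beta\omega_k)\rho_{k+1},\\
p_{k+1}^THp_{k+1}&=\zeta_{k+1}+\beta^2\omega_k\zeta_k=(1+\beta\omega_k)\zeta_{k+1}.
\end{aligned}
$$

This is (4) at $k+1$. ∎

By (4), the model is minimized along $p_k$ at the step length $\rho_k/\zeta_k$. By (5), the CR step never exceeds that length, simply because $\rho_{k+1}\ge0$. This is a local form of the classical relation between CR and CG, in which CR iterates are weighted averages of CG iterates; see Hestenes and Stiefel (1952, section 7) and Ek and Forsgren (2020). We do not use that relation.

**Corollary 1.** *If $\zeta_0,\dots,\zeta_k>0$, then*

$$m(s_k+tp_k)\le m(s_k)-\tfrac12t(\rho_k+\rho_{k+1})\qquad(0\le t\le\alpha_{k+1}). \tag{6}$$

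*If also $p_k^THp_k\ge\epsilon\|p_k\|^2$ for some $\epsilon>0$, then*

$$\|s_{k+1}-s_k\|\le\frac2\epsilon\big(\|r_k\|-\|r_{k+1}\|\big). \tag{7}$$

*Proof.* By (4), $m(s_k+tp_k)-m(s_k)=-\omega_kt(\rho_k-\frac12t\zeta_k)$. Since $t\zeta_k\le\rho_k-\rho_{k+1}$ and $\omega_k\ge1$, we obtain (6).

Again by (4),

$$\epsilon\|p_k\|^2\rho_k\le\omega_k\zeta_k\rho_k=\zeta_k\,p_k^Tr_k\le\zeta_k\|p_k\|\|r_k\|,$$

so $\epsilon\|p_k\|\|r_k\|\le\zeta_k$. Multiplying by $\alpha_{k+1}$ and using (5) gives

$$\epsilon\|s_{k+1}-s_k\|\|r_k\|\le\|r_k\|^2-\|r_{k+1}\|^2\le2\|r_k\|\big(\|r_k\|-\|r_{k+1}\|\big).\qquad ∎$$

The next lemma is known. Conjugacy is classical (Luenberger (1970)), and the argument for the sign of $g^Tp_k$ is that of Lim and Roosta (2025, Lemma 2). We include a proof, which does not require $H$ to be definite.

**Lemma 2.** *If $\zeta_0,\dots,\zeta_k>0$, then $r_0,\dots,r_k$ are pairwise $H$-conjugate, $k<n$, and $g^Tp_k<0$.*

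*Proof.* Unrolling the last recurrence in (3) gives

$$p_l=\zeta_l\sum_{i=0}^l r_i/\zeta_i\qquad(l\le k). \tag{8}$$

Suppose that $r_0,\dots,r_l$ are conjugate, with $l<k$. Then $r_i^THp_l=\zeta_l$ for every $i\le l$. For $i<l$, it follows that

$$\alpha_{i+1}(Hp_i)^THp_l=(r_i-r_{i+1})^THp_l=0,$$

and so $r_{l+1}^THp_i=r_l^THp_i=0$. By (5), $r_{l+1}^THp_l=0$ as well. Since $p_0,\dots,p_l$ and $r_0,\dots,r_l$ have the same span, conjugacy extends to $r_{l+1}$.

Conjugate vectors with nonzero curvature are linearly independent, so $k<n$. For $i\le k$, the iterate $s_i$ lies in the span of $r_0,\dots,r_{i-1}$, so $-g^Tr_i=(r_i+Hs_i)^Tr_i=\rho_i>0$. Now (8) gives $g^Tp_k<0$. ∎

## 3. CR in a linesearch method

### 3.1. The algorithm

Algorithm 1 is Algorithm 2 of Dahito and Orban (2019), with their tolerance $\tau_a+\tau_r\|g\|$ written as $\tau$. They update the inner products by scalar recurrences, which follow by expanding (3) and using (5). We require $\tau<\|g\|$, because the zero step is returned otherwise.

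> **Algorithm 1.** Linesearch CR.
>
> **Require:** $H$, $g\neq0$, $\epsilon>0$, $0\le\tau<\|g\|$. For $k=0,1,\dots$:
>
> 1. If $\|r_k\|\le\tau$, return $s_k$.
> 2. If $p_k^THp_k\le\epsilon\|p_k\|^2$ or $\zeta_k\le\epsilon\rho_k$, return $-g$ when $k=0$ and $s_k$ when $k\ge1$.
> 3. Perform (3).

At an outer iterate $x_j$ with $g_j:=\nabla f(x_j)\ne0$, the truncated Newton method applies Algorithm 1 to $H_j$ and $g_j$, with a fixed $\epsilon$ and a tolerance $\tau_j<\|g_j\|$. Call the output $d_j$. The next iterate is $x_{j+1}=x_j+t_jd_j$, where $t_j>0$ satisfies the Wolfe conditions

$$f(x_{j+1})\le f(x_j)+c_1t_jg_j^Td_j,\qquad g_{j+1}^Td_j\ge c_2g_j^Td_j, \tag{9}$$

with $0<c_1<\frac12$ and $c_1<c_2<1$.

### 3.2. Global convergence

**Theorem 1.** *Let $M>0$ and $\|H\|\le M$. Algorithm 1 performs (3) at most $n$ times, and its output $s$ satisfies (1) with*

$$\gamma_0=\min(1,\epsilon/M^2),\qquad\gamma_1=\max(1,2/\epsilon).$$

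*Proof.* Termination follows from Lemma 2. The bounds are clear if the algorithm stops at $k=0$, since then $s=-g$. Otherwise $s=s_k$ with $k\ge1$, and the test in step 2 failed at the indices $0,\dots,k-1$. By Lemma 2,

$$g^Ts_k\le g^Ts_1=-\frac{\zeta_0}{\|Hg\|^2}\|g\|^2\le-\frac{\epsilon}{M^2}\|g\|^2.$$

Summing (7) gives $\|s_k\|\le2\|g\|/\epsilon$. ∎

The remainder of this section is standard linesearch theory, along the lines of Dembo and Steihaug (1983) and Dennis and Moré (1977). We give the proofs for completeness. The hypotheses on $f$ in the next theorem hold, in particular, if the initial level set is bounded.

**Theorem 2.** *Assume that $f$ is bounded below, that $\nabla f$ is uniformly continuous on $\{x: f(x)\le f(x_0)\}$, and that $\|H_j\|\le M$ and $\tau_j<\|g_j\|$ for all $j$. Then every truncated Newton iteration is well defined. If there are infinitely many iterations, then $g_j\to0$. If, in addition, $\{x_j\}$ has a limit point $x_*$ at which $\nabla^2f$ is positive definite, then $x_j\to x_*$.*

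*Proof.* Theorem 1 gives $d_j\neq0$ and $-g_j^Td_j\ge\gamma\|g_j\|\|d_j\|$, where $\gamma=\gamma_0/\gamma_1$. The function $t\mapsto f(x_j+td_j)-c_1tg_j^Td_j$ has negative slope at $0$ and tends to $+\infty$ as $t\to\infty$. Any global minimizer of it on $[0,\infty)$ is therefore positive and satisfies (9).

For every step length satisfying (9),

$$f(x_j)-f(x_{j+1})\ge c_1\gamma\|g_j\|\|x_{j+1}-x_j\|,\qquad \|g_{j+1}-g_j\|\ge(1-c_2)\gamma\|g_j\|. \tag{10}$$

Suppose that $\|g_j\|$ is bounded away from zero along a subsequence. Since $\{f(x_j)\}$ converges, the first inequality forces $x_{j+1}-x_j\to0$ along that subsequence. The second then contradicts uniform continuity. Hence $g_j\to0$.

For the last claim, note that $\nabla f(x_*)=0$ and $f(x_j)\ge f(x_*)$ for all $j$. By Taylor's theorem, there are a ball $B$ centered at $x_*$ and a constant $C$ such that

$$\|x-x_*\|\le C\|\nabla f(x)\|,\qquad f(x)-f(x_*)\le C\|\nabla f(x)\|^2\qquad(x\in B).$$

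If $x_j\in B$, these bounds and (10) give

$$\|x_{j+1}-x_*\|\le C\left(1+\frac1{c_1\gamma}\right)\|g_j\|.$$

The right-hand side tends to zero and the iterates visit $B$ infinitely often. They therefore eventually remain in $B$ and converge to $x_*$. ∎

### 3.3. Local convergence

Let $e_j:=g_j+H_jd_j$.

**Theorem 3.** *Under the assumptions of Theorem 2, let $x_j\to x_*$ and $H_j\to H_*:=\nabla^2f(x_*)$, where $\lambda_{\min}(H_*)>\epsilon$.*

1. *For large $j$, $\|e_j\|\le\tau_j$. If $\tau_j=o(\|g_j\|)$, then $\|e_j\|=o(\|d_j\|)$.*
2. *If $\|e_j\|=o(\|d_j\|)$, then $t_j=1$ satisfies (9) for large $j$.*
3. *Suppose that $H_j=\nabla^2f(x_j)$, that $\nabla^2f$ is Lipschitz continuous at $x_*$, and that $t_j=1$ whenever it is acceptable. If $\tau_j=O(\|g_j\|^{1+\sigma})$ with $0<\sigma\le1$, then $\|x_{j+1}-x_*\|=O(\|x_j-x_*\|^{1+\sigma})$.*

*Proof.* For large $j$ we have $\lambda_{\min}(H_j)>\epsilon$, so Algorithm 1 can stop only in step 1. Then $\|e_j\|\le\tau_j$ and $M\|d_j\|\ge\|g_j\|-\tau_j$, which proves part 1.

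In part 2, Theorem 1 gives $d_j\to0$, and $g_j=-H_*d_j+o(\|d_j\|)$. Thus $g_j^Td_j\le-\epsilon\|d_j\|^2$ for large $j$, and Taylor's theorem gives

$$f(x_j+d_j)-f(x_j)=\tfrac12g_j^Td_j+o(\|d_j\|^2),\qquad\nabla f(x_j+d_j)^Td_j=o(\|d_j\|^2).$$

Both conditions in (9) follow because $c_1<\frac12$ and $c_2>0$.

In part 3, unit steps are eventually taken by parts 1 and 2. The quantities $\|g_j\|$ and $\|x_j-x_*\|$ are eventually within constant factors of each other, and $\|d_j\|\le\gamma_1\|g_j\|$. The claim follows from

$$g_{j+1}=e_j+\int_0^1\big(\nabla^2f(x_j+td_j)-H_j\big)d_j\,dt=O(\|g_j\|^{1+\sigma})+O(\|g_j\|^2).\qquad ∎$$

## 4. CR in a trust-region method

### 4.1. Truncated CR

When $\|s_k\|<\Delta$, let $t_p>0$ and $t_r>0$ be the step lengths from $s_k$ to the trust-region boundary along $p_k$ and $r_k$.

> **Algorithm 2.** Trust-region CR.
>
> **Require:** $H$, $g\ne0$, $\Delta>0$, $0\le\tau<\|g\|$. For $k=0,1,\dots$:
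>
> 1. If $\|r_k\|\le\tau$, return $s_k$.
> 2. If $\zeta_k\le0$, return any $s$ with $\|s\|\le\Delta$ and $m(s)\le m(s_k+t_rr_k)$.
> 3. If $\alpha_{k+1}\ge t_p$, return $s_k+t_pp_k$.
> 4. Perform (3).

Algorithms 5 and 6 of Dahito and Orban (2019), with their tests for zero carried out exactly, are an instance of Algorithm 2. Indeed, $\zeta_k>0$ implies $p_k^THp_k>0$ by Lemma 1, so they take the ordinary CR branch precisely when $\zeta_k>0$. When $\zeta_k\le0$, they return either $s_k+t_rr_k$ or a feasible point along $p_k$ whose model value is no larger.

### 4.2. Convergence analysis

**Theorem 4.** *Let $M>0$ and $\|H\|\le M$, and let $\tau\le\theta\|g\|$ with $\frac12\le\theta<1$. Algorithm 2 performs (3) at most $n$ times, and its output satisfies $\|s\|\le\Delta$ and*

$$m(s)\le-\kappa\|g\|\min\left(\frac{\|g\|}{M},\,\Delta\right),\qquad\kappa=\tfrac12\min\left(1,\,(1+\theta^2)\sqrt{1-\theta^2}\right).$$

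*In particular, $\kappa=\frac12$ if $\theta\le\frac34$. If $H$ is positive semidefinite, the bound holds with $\kappa=\frac12$ for every $\tau<\|g\|$.*

*Proof.* Termination follows from Lemma 2, and feasibility holds by construction. A point returned in step 2 satisfies

$$m(s)\le m(s_k)-t_r\rho_k. \tag{11}$$

If the algorithm stops at $k=0$, then $t_p=t_r=\Delta/\|g\|$, and (6) or (11) gives $m(s)\le-\frac12\Delta\|g\|$.

Otherwise it computes the interior point $s_1=-\alpha g$, where $\alpha=\zeta_0/\|Hg\|^2$. By (6) and (11), no later move increases $m$. With $u:=\rho_1/\rho_0$, we therefore have

$$m(s)\le m(s_1)\le-\tfrac12\alpha(1+u)\|g\|^2. \tag{12}$$

Three cases cover all possibilities.

*Case I: $\zeta_1\ge0$.* This always holds if $H$ is positive semidefinite. Expanding $r_1=-g+\alpha Hg$ gives

$$0\le\zeta_1=-\zeta_0+\alpha^2(Hg)^TH(Hg)\le(\alpha M-1)\zeta_0.$$

Hence $\alpha\ge1/M$, and (12) gives $m(s)\le-\|g\|^2/(2M)$.

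*Case II: $u\le\theta^2$.* By (5), $(1-u)\rho_0=\alpha^2\|Hg\|^2\le\alpha^2M^2\rho_0$. Thus

$$M\alpha(1+u)\ge\varphi(u):=(1+u)\sqrt{1-u}.$$

The function $\varphi(u)=2(1-u)^{1/2}-(1-u)^{3/2}$ is concave on $[0,1]$, so $\varphi(u)\ge\min(\varphi(0),\varphi(\theta^2))=2\kappa$. Now (12) gives $m(s)\le-\kappa\|g\|^2/M$.

*Case III: $\zeta_1<0$ and $u>\theta^2$.* The algorithm stops in step 2 at $k=1$. We have $\|r_1\|\ge\frac12\|g\|$, and the triangle inequality gives $t_r\|r_1\|\ge\Delta-\alpha\|g\|>0$. By (11) and (12),

$$m(s)\le-\tfrac12\alpha\|g\|^2-\tfrac12\|g\|\big(\Delta-\alpha\|g\|\big)=-\tfrac12\Delta\|g\|.\qquad ∎$$

Taking $M=1+\|H\|$ gives (2). As in the original analysis, convergence then follows from a theorem that is independent of the subproblem solver (Conn, Gould, and Toint (2000, Theorem 6.4.6)). If $f$ is bounded below, $\nabla^2f$ and the $H_j$ are uniformly bounded, and all steps are feasible and satisfy (2) with one $\kappa$, then the basic trust-region method produces $g_j\to0$. That theorem thus applies to Algorithm 4 of Dahito and Orban (2019), with exact tests, whenever $\tau_j\le\theta\|g_j\|$ for a fixed $\theta<1$.

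The following example shows why our two restrictions are needed. Zeng et al. (2026, Remark 3.3) use the same matrix to show that the first MINRES step can be short. In the proof of their Lemma 3.2, they also obtain the bound $\alpha\ge1/\|H\|$ of Case I when $\zeta_1>0$, from the Lanczos matrix.

*Example 4.1.* Let $H=\operatorname{diag}(1,-1)$, and let $g$ be a unit vector with $g^THg=c\in(0,1)$. Then $\alpha_1=c$ and $\rho_1=1-c^2$.

If $\Delta=1$ and $\tau=\theta=\sqrt{1-c^2}$, Algorithm 2 returns $s_1$, and

$$m(s_1)=-\tfrac12(1+\theta^2)\sqrt{1-\theta^2}.$$

This tends to zero as $\theta\to1$, so no single $\kappa$ serves for all relative tolerances below one.

Suppose instead that a small curvature $c>0$ is treated as zero, as in the numerically relaxed test of Dahito and Orban (2019, Algorithm 6). For $\Delta>2/c$ the step is then $-\Delta g$, whose model value $-\Delta+\frac12c\Delta^2$ is positive.

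## 5. Discussion

The three monotonicity and positivity theorems behind the original analysis are no longer needed. Decrease of the model is read off from (4). Positivity of all products $p_i^Tr_l$ is reduced to the single sign in Lemma 2. Growth of $\|s_k\|$ is not used at all. The proofs involve no Lanczos process, no factorization, and no information about iterations beyond the point of truncation.

The shorter argument also settles two details. Lemma 1 of Dahito and Orban (2019) announces constants that depend only on $\epsilon$ and $M$, but its proof gives $\gamma_1=\max(1,nM/\epsilon^2)$. The telescoping bound (7) removes both $n$ and $M$ from that constant. Their proof of (2) uses $\alpha_1\ge1/(1+\|H\|)$, which is valid for positive semidefinite $H$ but fails in Example 4.1 when $c<\frac12$. Cases II and III of Theorem 4 supply the argument for such indefinite models.

Lemma 1 uses orthogonality only between consecutive iterations. It may therefore be a useful starting point for an analysis in finite precision, which we have not attempted.

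## References

A. R. Conn, N. I. M. Gould, and Ph. L. Toint (2000), *Trust-Region Methods*, SIAM, Philadelphia.

M.-A. Dahito and D. Orban (2019), *The conjugate residual method in linesearch and trust-region methods*, SIAM J. Optim., 29, pp. 1988–2025.

R. S. Dembo and T. Steihaug (1983), *Truncated-Newton algorithms for large-scale unconstrained optimization*, Math. Program., 26, pp. 190–212.

J. E. Dennis, Jr., and J. J. Moré (1977), *Quasi-Newton methods, motivation and theory*, SIAM Rev., 19, pp. 46–89.

D. Ek and A. Forsgren (2020), *An optimization derivation of the method of conjugate gradients*, arXiv:2011.02337.

D. C.-L. Fong (2011), *Minimum-Residual Methods for Sparse Least-Squares Using Golub–Kahan Bidiagonalization*, Ph.D. thesis, Stanford University.

D. C.-L. Fong and M. A. Saunders (2012), *CG versus MINRES: An empirical comparison*, SQU J. Sci., 17, pp. 44–62.

M. R. Hestenes and E. Stiefel (1952), *Methods of conjugate gradients for solving linear systems*, J. Res. Natl. Bur. Stand., 49, pp. 409–436.

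A. Lim and F. Roosta (2025), *Faithful-Newton framework: Bridging inner and outer solvers for enhanced optimization*, arXiv:2506.13154.

Y. Liu and F. Roosta (2022), *MINRES: From negative curvature detection to monotonicity properties*, arXiv:2206.05732.

D. G. Luenberger (1970), *The conjugate residual method for constrained minimization problems*, SIAM J. Numer. Anal., 7, pp. 390–398.

F. Rahbarnia, D. Monnet, and D. Orban (2026), *A modified quasi-Newton method for unconstrained optimization with nonpositive curvature detection and structured complexity*, arXiv:2611.25133.

T. Steihaug (1983), *The conjugate gradient method and trust regions in large scale optimization*, SIAM J. Numer. Anal., 20, pp. 626–637.

E. Stiefel (1955), *Relaxationsmethoden bester Strategie zur Lösung linearer Gleichungssysteme*, Comment. Math. Helv., 29, pp. 157–179.

H. Zeng, Y. Liu, W. Ouyang, and A. Milzarek (2026), *A MINRES-based linesearch algorithm for nonconvex optimization with non-positive curvature detection*, arXiv:2601.01575.
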